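\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\title{The Quadratic Price of Robustness in High-Dimensional Linear Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $s$-sparse linear predictor can be learned in time nearly linear in the number $d$ of features. The robust methods that keep this cost pay a factor $\sqrt s$ in their corruption term, and Merad and Ga\"iffas suspected that removing it requires expensive computation. We prove that it requires time $d^{2-o(1)}$, unless CNF formulas with $N$ variables and $N^{1+o(1)}$ clauses of unbounded width, in a range that we specify, can be solved in time $2^{(1-\Omega(1))N}$. The bound covers sparse least squares and sparse mean estimation, with any number of samples. It holds for constant accuracy, for binary and almost independent features, and for a corruption rate as small as $2^{-(\log s)^{1-\zeta}}$, for any $\zeta>0$. It is tight: nearly quadratic time suffices on the same class, and subquadratic time suffices as soon as the corruption rate is $s^{-a}$ for some $a>0$.
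\end{abstract}

\section{Introduction}

A central aim of algorithmic robust statistics is to tolerate outliers at the computational cost of a classical estimator. For dense mean estimation this has been achieved up to logarithmic factors~\cite{dhl}. Sparse problems have resisted. They can be solved from $n=\poly(s,\log d)$ samples, so the data set is far smaller than the $d\times d$ covariance matrix which outlier filters inspect.

Merad and Ga\"iffas~\cite{mg} avoid this matrix by running mirror descent on coordinatewise trimmed gradients. An iteration costs $O(nd)$, and a fraction $\eta$ of outliers contributes $\sqrt{s\eta}$ to the error. They observe that the methods known to remove the factor $\sqrt s$ rely on expensive filtering, and they suspect that this expense cannot be avoided~\cite[Section 5.1]{mg}. We study the resulting question: \emph{how much time is needed to make the effect of outliers independent of the sparsity?}

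Known hardness results do not answer it. They separate polynomial from superpolynomial time when samples are scarce, whereas here samples are plentiful and polynomial algorithms exist. We show that, for incoherent designs and under a worst-case hypothesis on satisfiability, the answer is $d^{2\pm o(1)}$.

\subsection{Main contributions}

\begin{itemize}
\item We prove that an estimator which runs in time $d^{2-\varepsilon}\poly(s)$ and reaches constant error at corruption rate $2^{-(\log s)^{1-\zeta}}$ gives an exponential speedup for CNF satisfiability (Theorem~\ref{thm:lower}). The reduction starts from exact, worst-case satisfiability and places no restriction on the type of estimator.
\item The hard distributions are very regular. Their coordinates are signs, and their moments up to any fixed order are close to those of a product measure. The bound therefore passes to every larger model, including that of~\cite{mg}.
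\item We adapt known filters to obtain matching algorithms on the same class (Theorem~\ref{thm:upper}). Every factor $s^a$ in the error buys subquadratic time, while a factor $2^{(\log s)^{1-\zeta}}$ or $(\log d)^C$ does not (Section~\ref{sec:appli}).
\end{itemize}

\subsection{Related Works}

The first polynomial-time robust sparse estimators with error independent of $s$ used semidefinite programming~\cite{bdls}. The filter of~\cite{dkkps} takes time $d^2\poly(s,\log d,1/\eta)$ for isotropic Gaussian data. Heavy tails are treated in~\cite{dklp}, where the covariance need only be bounded on the semidefinite relaxation of the sparse directions.

Pensia~\cite{pensia} obtained subquadratic time for isotropic Gaussians using fast correlation detection~\cite{valiant,kkk}. Iakovidis and Pensia~\cite{ip} recently gave quadratic and subquadratic algorithms for covariances of bounded operator norm. Both subquadratic methods use assumptions on directions with polynomially more than $s$ nonzero coordinates. Our lower bound shows that some additional assumption is necessary: mutual incoherence at the scale $1/s$ is enough for quadratic time, but not for less.

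On the side of lower bounds,~\cite{dks,bb} give evidence that polynomial-time methods need about $s^2$ samples, and~\cite{ds} treats correlation detection under memory and communication constraints. To our knowledge, no quadratic time lower bound was known for robust sparse estimation.

Fine-grained reductions usually hide a solution in one correlated pair of vectors~\cite{williams,arw,km}. One pair cannot defeat a coordinatewise estimator. We need a large set of features whose correlations are large compared with the inverse of its size, and are caused by the same rare event. Producing this structure is the main difficulty. One of our components is an adaptation of the Reed--Solomon gadget of Karthik and Manurangsi~\cite{km}. Other borrowed tools are credited where they are used. Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|lll}
Reference & Inliers & Corruption term & Dependence of time on $d$\\ \hline
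\cite{mg} & coordinatewise moments & $\sqrt{s\eta}$ & $d$\\
\cite{dkkps} & isotropic Gaussian & $\widetilde O(\eta)$ & $d^2$\\
\cite{pensia} & isotropic Gaussian & $\widetilde O(\eta)$ & $d^{2-\Omega(1)}$\\
\cite{ip} & bounded covariance & $\sqrt\eta$ & $d^{2-\Omega(1)}s^{O(\log s)}$\\
Theorem~\ref{thm:upper} & incoherent & $\sqrt\eta$ & $d^2$\\
Theorem~\ref{thm:upper} & incoherent & $s^a\sqrt\eta$ & $d^{2-\Omega(a)}$\\
Theorem~\ref{thm:lower} & incoherent & $2^{(\log s)^{1-\zeta}}\sqrt\eta$ & at least $d^{2-o(1)}$
\end{tabular}
\caption{Robust sparse estimation. Running times omit factors polynomial in $s$, $\log d$ and $1/\eta$. The last row is conditional on Assumption~\ref{asm:sat}.}
\label{tab}
\end{table}

\subsection{Agenda}

Section~\ref{sec:setting} defines the estimation tasks and the complexity assumption. Section~\ref{sec:lower} presents the reduction and Section~\ref{sec:upper} the algorithms. Section~\ref{sec:appli} combines them. The longer proofs are in the Appendix.

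\section{Setting, Notation and Assumptions}\label{sec:setting}

Logarithms are in base two, and $[d]=\{1,\dots,d\}$.

\begin{definition}\label{def:class}
The class $\cP_p(d,s,\kappa)$ consists of the laws of vectors $V\in\{\pm1\}^d$ such that $\E VV^\top\succeq I/2$ and, for some $s$-sparse $\mu$ with $\|\mu\|_2\le1/2$,
\[
\Big|\E\prod_{a\in A}(V_a-\mu_a)\Big|\le\Big(\frac{\kappa}{\sqrt s}\Big)^{|A|}
\qquad\text{for all }A\subseteq[d]\text{ with }1\le|A|\le p .
\]
\end{definition}

For $|A|=2$ this is mutual incoherence at level $\kappa^2/s$. We consider two tasks on this class.
\begin{itemize}
\item \emph{Mean estimation.} We observe copies of $V$, and the target is $\theta^\star=\E V$.
\item \emph{Least squares.} We observe copies of $(X,Y)=(YV,Y)$, where $Y$ is an independent uniform sign. The target $\theta^\star$ minimizes $\mathcal L(\theta)=\frac12\E(Y-\langle\theta,X\rangle)^2$.
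\end{itemize}
A law is \emph{admissible} for a task if $\theta^\star$ is $s$-sparse. In an \emph{$\eta$-corrupted} sample, an adversary has inspected $n$ independent observations and replaced at most $\eta n$ of them. The estimator may be randomized and may choose $n$. Reading one observation costs it time $d$.

\begin{assumption}\label{asm:sat}
For every $\gamma>0$, no randomized algorithm decides in time $O(2^{(1-\gamma)N})$ the satisfiability of CNF formulas with $N$ variables and at most $N2^{(\log N)^{1/3}}$ clauses, of arbitrary width.
\end{assumption}

This form of the Strong Exponential Time Hypothesis needs a comment. It is weaker than the classical fixed-width form, which can no longer be relied on: recently announced algorithms solve formulas of length $\Lambda$ in time $2^{O(\Lambda/\sqrt{\log\Lambda})}$, see~\cite{mit}. That bound beats exhaustive search only when $\Lambda=O(N\sqrt{\log N})$. It does not contradict Assumption~\ref{asm:sat}, and neither would the same bound with any other power of $\log\Lambda$. On the other hand, Assumption~\ref{asm:sat} is stronger than the hypothesis with no limit on the number of clauses~\cite{cygan}, which remains open~\cite{mit}. We state Theorem~\ref{thm:lower} as an unconditional reduction.

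\section{The Lower Bound with Planted Incidence Systems}\label{sec:lower}

Fix an integer $p\ge2$, a number $\zeta\in(0,1)$, and $\gamma\le1/20$ with $1/\gamma$ an integer. Asymptotic notation refers to $N\to\infty$. We set
\begin{gather*}
k=\lceil(\log N)^{0.4}\rceil,\qquad Q=2^{\lceil\sqrt{\log N}\rceil},\qquad J=Q^{\lceil12/\zeta\rceil},\qquad \ell=JQ^{12},\qquad s=2^\ell,\\
\delta=Q^{-10},\qquad\nu=J^{-3p},\qquad q=(\ell Q^{12}/\nu)^{1/\gamma},\qquad B=q^{1-\gamma}.
\end{gather*}
The integers $J,\ell,q,B$ are fixed powers of $Q$. We will use repeatedly that
\begin{equation}\label{eq:scales}
2^{(\log N)^{1/3}}(\log N)^{O(k)}=Q^{o(1)},\qquad Q^{O(k)}=N^{o(1)},\qquad B\ell/q=\nu Q^{-12}.
\end{equation}
Throughout, $\varphi$ is a formula as in Assumption~\ref{asm:sat}, and $\#\varphi$ is its number of satisfying assignments.

The first step replaces $\varphi$ by local tests, with almost no increase in the size of the search space. Let $H\subset\F_q$ be an additive subgroup of size $B$. A \emph{word} is an array $z=(z_{i,t})$ with entries in $H^2$, indexed by $i\in\F_q$ and $0\le t<T$. A \emph{query} is a pair $(i,\lambda)\in\F_q\times\F_2^T$. Its \emph{color} is $i$, and its answer is $\sum_t\lambda_tz_{i,t}\in H^2$. A \emph{test} consists of at most $2k$ queries and a rational payoff in $[0,2]$ which depends on their answers. Given a distribution of tests, $\val(z)$ denotes the expected payoff of $z$.

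\begin{proposition}\label{prop:tests}
A randomized polynomial-time algorithm maps $\varphi$ to an integer $T$ with $2qT\log B=(1+o(1))N$ and to a distribution on $\poly(N)$ tests. If $\varphi$ is satisfiable, then the following hold with probability $2^{-o(N)}$.
\begin{enumerate}
\item[(a)] Every word has $\val(z)\le1$. Equality holds for a word $z^\star$ which contains a satisfying assignment in known positions.
\item[(b)] At most $2^{o(N)}\#\varphi$ words have $\val(z)\ge1-\delta$.
\item[(c)] For every set $D$ of at most $\ell$ colors, the number $n_D$ of queries of a random test with color in $D$ satisfies $\E B^{n_D}\le1+\nu Q^{-11}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:tests}. It combines the arithmetization of~\cite{aw,arw} with tensor codes of rate close to one, which were used for short proofs in~\cite{rr}.

The second step turns the tests into a combinatorial object. An \emph{incidence system} consists of $d$ features, a finite set $\Omega$ of atoms with nonnegative rational weights, and an incidence relation between atoms and features.

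\begin{definition}\label{def:planted}
An incidence system is \emph{planted on} $S\subseteq[d]$ if:
\begin{enumerate}
\item there is a set $\Omega^\star$ of atoms, of total weight one, each incident with all of $S$;
\item the atoms common to two distinct features have total weight at most $1+\nu$ if both features lie in $S$, and at most $\nu$ otherwise.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:system}
A randomized algorithm maps $\varphi$, in time $d2^{o(N)}$, to an incidence system with $2^{N/4}\le d\le2^{N/2}$ features, whose number of atoms and total weight are at most $2^{Q^{11}}$. Suppose that $1\le\#\varphi\le2^{\gamma N}$. Then, with probability at least $2^{-9\gamma N}$, the system is planted on a set $S$ of size $s$, and any two features of $S$ yield a satisfying assignment in polynomial time.
\end{proposition}

The proof is in Appendix~\ref{app:system}. We write a word as a pair of polynomials $(x,y)$ and use the shares $x+cy$ as features. A share is about half as long as the word, and two shares determine it, which explains the exponent $2$. The key choice is to let the slope $c$ be itself a polynomial of low degree. This makes the number $s$ of shares far larger than the number of atoms, at almost no cost in their length.

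The last step turns the system into data, in which the atoms of $\Omega^\star$ produce the outliers.

\begin{proposition}\label{prop:data}
Given a system of the size stated in Proposition~\ref{prop:system}, one can sample in time $d2^{o(N)}$ from a law $\widetilde P$ on $\{\pm1\}^d$ with the following property. If the system is planted on $S$ and $|S|=s$, then for each task there is an admissible $P\in\cP_p(d,s,8\cdot2^{-J})$ such that
\[
d_{\rm TV}(P,\widetilde P)\le3\cdot2^{-J}\qquad\text{and}\qquad\theta^\star=c_0\mathbf 1_S/\sqrt s\quad\text{with }c_0\ge2/5 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:data}. We draw Poisson counts of the atoms and use unbiased estimators of polynomials of their means, a device familiar from functional estimation~\cite{wy}. A polynomial that is flat at $0$ and at $1$ turns the residual overlaps $\nu$ into exponentially small moments. We can now assemble the reduction.

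\paragraph{Algorithm: Satisfiability from Robust Estimation}
\begin{itemize}
\item Try $N2^{(1-\gamma)N}$ random assignments.
\item Repeat $N2^{9\gamma N}$ times:
\begin{itemize}
\item Build the system of Proposition~\ref{prop:system}.
\item Run the estimator on samples from $\widetilde P$, stopping it at its time bound. Call its output $\widehat\theta$.
\item Let $\widehat S=\{a:\widehat\theta_a\ge1/(5\sqrt s)\}$. If $|\widehat S|\le2s$, decode every pair in $\widehat S$ and check the resulting assignment.
\end{itemize}
\item \textit{Output}: ``satisfiable'' if a satisfying assignment was found.
\end{itemize}

\begin{theorem}\label{thm:lower}
Fix one of the two tasks, an integer $p\ge2$, and $\zeta,\varepsilon\in(0,1)$. Put $\eta_s=2^{-(\log s)^{1-\zeta}}$. Suppose that an estimator runs in time $d^{2-\varepsilon}s^{O(1)}$ and that, for every admissible law in $\cP_p(d,s,\eta_s)$, it achieves
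\[
\|\widehat\theta-\theta^\star\|_2\le1/10
\]
with probability at least $2/3$ from $\eta_s$-corrupted samples. Then Assumption~\ref{asm:sat} is false. The estimator is only needed along a sequence of pairs $(d,s)$ for which $\log s=(\log d)^{o(1)}$ and $1/\eta_s=(\log d)^{\omega(1)}$.
\end{theorem}

\begin{proof}
Choose $\gamma\le\varepsilon/20$. The algorithm never accepts an unsatisfiable formula. If $\#\varphi>2^{\gamma N}$, its first step succeeds with high probability. If $1\le\#\varphi\le2^{\gamma N}$, consider a repetition in which the conclusion of Proposition~\ref{prop:system} holds.

The choice of $J$ gives $\ell^{1-\zeta}=o(J)$, hence $2^{-J}=o(\eta_s)$. The law $P$ of Proposition~\ref{prop:data} therefore lies in $\cP_p(d,s,\eta_s)$. Couple each draw from $\widetilde P$ optimally with a draw from $P$. By Markov's inequality, whatever the value of $n$, at most $\eta_sn$ pairs differ with probability $1-o(1)$. The estimator thus has error at most $1/10$ with probability at least $1/2$.

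Each index in $\widehat S\triangle S$ contributes at least $1/(25s)$ to the squared error, so $|\widehat S\triangle S|\le s/4$. Hence $|\widehat S|\le2s$, and $\widehat S$ contains two features of $S$. Each repetition therefore succeeds with probability at least $2^{-9\gamma N-1}$.

Since $s=2^{o(N)}$ and $d\le2^{N/2}$, the repetitions take total time $2^{(9\gamma+1-\varepsilon/2+o(1))N}$. The whole algorithm runs in time $2^{(1-\gamma+o(1))N}$. The last sentence of the theorem follows from $\log d=\Theta(N)$ and $\log s=Q^{\Theta(1)}$.
\end{proof}

\section{The Upper Bound with Filtering}\label{sec:upper}

We now show that the class of Definition~\ref{def:class} is no harder than Theorem~\ref{thm:lower} indicates. The method is the filter of~\cite{dkkps}, accelerated as in~\cite{pensia} by the ideas of~\cite{valiant,kkk}. Our main change is to limit the number of entries per row in the test matrices, which allows for correlated inliers.

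Let $\mathcal T$ be the set of symmetric matrices $A$ with zero diagonal and $\|A\|_F\le1$, having at most $s$ nonzero entries per row and at most $2s^2$ in total. We round all observations to signs and, for least squares, put $V_i=Y_iX_i$. The absolute constant $C_0\ge1$ is fixed in the proof.

\paragraph{Algorithm: Row-Sparse Filter}
\begin{itemize}
\item \textit{Initialization}: Set $w_i=1/n$. Write $M=\sum_iw_iV_iV_i^\top$ for the current weights.
\item While the search of Appendix~\ref{app:upper} finds a \emph{witness}, that is $A\in\mathcal T$ with $\langle A,M\rangle>2C_0$: put $f_i=|V_i^\top AV_i|$ and multiply each $w_i$ by $1-f_i/\max_{j:w_j>0}f_j$.
\item Keep the $s$ entries of $\sum_iw_iV_i$ of largest magnitude and project on the ball of radius $1/2$. Call the result $\widehat\mu$.
\item \textit{Output}: $\widehat\mu$ for mean estimation, and $G(\widehat\mu)^{-1}\widehat\mu$ for least squares, where $G(\mu)=I+\mu\mu^\top-\diag(\mu_a^2)$.
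\end{itemize}

\begin{theorem}\label{thm:upper}
Let $\eta,\kappa\le1/10$ and let $P\in\cP_4(d,s,\kappa)$ be admissible for either task. From an $\eta$-corrupted sample of size $n=O((s^4+s/\eta)\log d)$ one can compute, with probability at least $9/10$, an estimate with
\begin{enumerate}
\item[(a)] error $O(\sqrt\eta+\kappa)$, in time $d^2\poly(n)$;
\item[(b)] error $O(s^{a/2}\sqrt\eta+\kappa)$, in time $d^{2-a/100}\poly(n)$, for any fixed $a\in(0,1]$.
\end{enumerate}
\end{theorem}

\section{Applications}\label{sec:appli}

\subsection{Removing the sparsity factor}

Our least squares instances have bounded features and labels, a smooth loss and a sparse optimum. They also satisfy $\mathcal L(\theta)-\mathcal L(\theta^\star)\ge\frac14\|\theta-\theta^\star\|_2^2$. They thus belong to the vanilla sparse setting of~\cite{mg}, and the next statement confirms the suspicion expressed there.

\begin{corollary}
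Grant Assumption~\ref{asm:sat}, and fix $p\ge2$, $\varepsilon,\zeta\in(0,1)$ and $c,C>0$. For either task, no estimator running in time $d^{2-\varepsilon}\poly(s,\log d,1/\eta)$ achieves
\[
\|\widehat\theta-\theta^\star\|_2\le C(\log d)^C\,2^{(\log s)^{1-\zeta}}\,\eta^c
\]
with probability $2/3$ on $\eta$-corrupted samples, for all $d,s,\eta$ and all admissible laws in $\cP_p(d,s,\eta)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\zeta/2$ in place of $\zeta$. Along its sequence of parameters, the displayed bound tends to zero, while $\log d$ and $1/\eta$ are at most $s$.
\end{proof}

\subsection{The corruption tolerated in subquadratic time}

\begin{corollary}
Fix $p\ge4$. Consider either task on $\cP_p(d,s,\eta)$, with corruption rate $\eta$, target error $1/10$ and $s$ large. Ignore factors $\poly(s,\log d)$ in the running time. If $\eta=s^{-a}$ for a fixed $a\in(0,1]$, then time $d^{2-a/200}$ suffices. If $\eta=2^{-(\log s)^{1-\zeta}}$ for a fixed $\zeta\in(0,1)$, then time $d^2$ suffices, and under Assumption~\ref{asm:sat} the exponent $2$ is optimal.
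\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:upper}(b) with parameter $a/2$, then Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}.
\end{proof}

Without outliers the filtering loop can be skipped, and the same accuracy takes time $d\poly(s,\log d)$. A vanishing fraction of outliers therefore doubles the exponent of $d$.

\section{Conclusion}

Under Assumption~\ref{asm:sat}, robustness with an error independent of the sparsity costs quadratic time on incoherent designs, and quadratic time is enough. Three questions are left open. Our hard distributions are not required to have a covariance of bounded operator norm, so we do not settle whether nearly linear time is possible for isotropic Gaussians~\cite{pensia}. We do not determine the best power of $s$ attainable in nearly linear time. Finally, the reduction does not extend to formulas with an arbitrary polynomial number of clauses.

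\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:tests}}\label{app:tests}

Fix a satisfying assignment. The construction makes random choices, which are good with probability $1-o(1)$. It also uses $o(N)$ bits of advice, which may depend on these choices and on the assignment. The algorithm guesses the advice, and this accounts for the probability $2^{-o(N)}$.

\paragraph{Preparing the formula.}
We first apply Schuler's width reduction~\cite{schuler}. While some clause has more than $k$ literals, the advice says whether one of its first $k$ literals is true. If so, we keep only these literals. If not, we substitute the values of these $k$ variables everywhere. The first case occurs at most once per clause and the second at most $N/k$ times. The advice therefore takes $O((N/k)(\log N)^{1/3})=o(N)$ bits.

Next, the advice gives the values of the $o(N)$ variables occurring in more than $\sqrt N$ clauses, and we substitute them. We record every substituted variable by a unit clause. The new formula implies $\varphi$ and is satisfied by the fixed assignment.

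Write each clause as a product of exactly $k$ factors over $\F_2$. A literal contributes the affine factor that vanishes when it is true, and the remaining factors are the constant $1$. Add products of zero constants until there are $m=\lceil2N2^{(\log N)^{1/3}}\rceil$ clauses.

\paragraph{Cells and colors.}
Let $\K=\F_Q$, and define the constant $r$ by $Q^r=q^3$. Let $\varrho=\lceil Q/\log^2N\rceil$ and fix $I\subset\K$ of size $Q-\varrho$. We call the points of $\K^r$ \emph{cells}, and those of $I^r$ \emph{data cells}.

Send each variable, and each constant factor, to an independent uniform data cell. The \emph{type} of a clause is the tuple of cells of its factors. It belongs to $\Gamma=(\K^r)^k$, and $|\Gamma|=N^{o(1)}$. Also give each cell $\alpha$ an independent uniform color $\chi(\alpha)\in\F_q$. With probability $1-o(1)$:
\begin{enumerate}
\item[(i)] each cell receives at most $n_0=(1+o(1))N/q^3$ variables;
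\item[(ii)] each type has at most $3m/|\Gamma|$ clauses;
\item[(iii)] each color has $(1+o(1))q^2$ data cells;
\item[(iv)] for all $\tau\ne0$ and all colors $i,i'$, at most a fraction $2/q^2$ of the cells $\alpha$ have $\chi(\alpha)=i$ and $\chi(\alpha+\tau)=i'$.
\end{enumerate}
Items (i), (iii) and (iv) follow from Chernoff and union bounds. For (iv), note that the pairs $\{\alpha,\alpha+\tau\}$ are disjoint. For (ii), the count of a type made of data cells has mean $(1+o(1))m/|\Gamma|=N^{1-o(1)}$. The squares of its bounded differences sum to at most $km\sqrt N$, so McDiarmid's inequality gives failure probability $\exp(-N^{1/2-o(1)})$.

Identify $H^2$ with $\F_2^{2\log B}$. A word then has $2\log B$ binary rows of length $T$ for each color. We reserve $n_0$ positions for each data cell, within a single row of its color. By (iii), this is possible with $2qT\log B=(1+o(1))N$. Write $z(\alpha)\in\F_2^{n_0}$ for the content of the data cell $\alpha$. Any parity of $z(\alpha)$ can be read from one query of color $\chi(\alpha)$.

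Let $z^\star$ store the fixed assignment, with zeros in the unused positions. Let $Z^\star:\K^r\to\K^{n_0}$ be its interpolating polynomial on $I^r$, of individual degrees less than $Q-\varrho$. The advice contains the values of $Z^\star$ outside $I^r$, which take $O(N(\varrho/Q)\log Q)=o(N)$ bits. For any word $z$, let $\widetilde z$ be equal to $z$ on the data cells and to $Z^\star$ on the others.

\paragraph{Placing the clauses on an expander.}
Let $R_0$ be the least power of two with $R_0\ge3m/(Q|\Gamma|)$. Let $\mathbb L$ be an extension of $\K$ with $2kR_0\le|\mathbb L|\le N^2$. Fix an additive subgroup $\mathcal R\subset\mathbb L$ of size $R_0$ and a subset $\mathcal R'\subset\mathbb L$ of size $2kR_0$. Put $\Gamma'=\Gamma\times\mathcal R$, so that $3m\le Q|\Gamma'|\le6m$.

Choose independent uniform shifts $\tau_j^\sigma\in\Gamma'$ for $j\in\K$ and $\sigma\in\{0,1\}$. Write $\tau^\sigma_{j,l}\in\K^r$ for their first $k$ components. Form a $Q$-regular bipartite multigraph on $\{0,1\}\times\Gamma'$, in which the edge $(g,j)\in\Gamma'\times\K$ joins $(0,g+\tau_j^0)$ to $(1,g+\tau_j^1)$.

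Let $D_0=\lceil Q^{2/3}\rceil$. Each nontrivial character of $\Gamma'$ gives a singular value which is the absolute value of a sum of $Q$ independent signs. By Hoeffding's inequality, with probability $1-o(1)$ all of these are at most $D_0/2$. With probability $1-o(1)$ we also have $\tau_{j,l}^\sigma\ne\tau_{j',l}^\sigma$ whenever $j\ne j'$.

By (ii), we can place the clauses on distinct edges $(g,j)$ so that the $\Gamma$-component of $g$ is the type of the clause. At a vertex $(\sigma,\alpha,\rho)$, with $\alpha=(\alpha_1,\dots,\alpha_k)\in\Gamma$ and $\rho\in\mathcal R$, the $l$-th factor of the clause on edge $j$ is then an affine function of the cell $\alpha_l+\tau^\sigma_{j,l}$.

Partition $\K$ into $O(k\log^2N)$ sets of size at most $\varrho/(2k)$. Their products partition $\Gamma$ into $Q^{o(1)}$ boxes. Fix a side $\sigma$, an exponent $0\le i<D_0$ and a box. For $j\in\K$ and $l\in[k]$, interpolate a polynomial $\Lambda_{j,l}(\alpha,\rho)$ with values in $\mathbb L^{n_0+1}$ as follows. For $\alpha$ in the box and $\rho\in\mathcal R$, it equals the coefficient vector of the affine function above, or zero if the edge carries no clause. Its degree is less than $\varrho/(2k)$ in each coordinate of $\alpha$, and less than $R_0$ in $\rho$. For $Z:\K^r\to\K^{n_0}$, define (with $0^0=1$)
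\begin{equation}\label{eq:Phi}
\Phi_Z(\alpha,\rho)=\sum_{j\in\K}j^i\prod_{l=1}^k\big\langle\Lambda_{j,l}(\alpha,\rho),\,(Z(\alpha_l+\tau_{j,l}^\sigma),1)\big\rangle .
\end{equation}
Each block of variables $\alpha_l$ enters $Z$ in only one factor. Hence, if $Z$ has individual degrees less than $Q-\varrho$, then $\Phi_Z$ has degree at most $Q-\varrho/2$ in each coordinate of $\alpha$, and at most $kR_0$ in $\rho$. Two distinct polynomials with these degrees differ on a fraction at least
\begin{equation}\label{eq:dist}
\tfrac12(\varrho/2Q)^{rk}=Q^{-o(1)}
\end{equation}
of $\Gamma\times\mathcal R'$.

\paragraph{The tests.}
A \emph{counter} is an integer sum $\sum_{j\in\K}\beta_j(z)$, where each $\beta_j$ is a product of at most $k$ bits, and each bit is an $\F_2$-affine function of a single cell. Fix $\F_2$-bases of $\K$ and $\mathbb L$. We use two families of counters.

\emph{Line counters.} Draw $20n_0$ random vectors $\lambda\in\F_2^{n_0}$. With probability $1-o(1)$, every nonzero vector has inner product $1$ with at least a quarter of them. Take an axis-parallel line $(\alpha^{(j)})_{j\in\K}$ of $\K^r$, indexed by its varying coordinate, an exponent $0\le i<\varrho$, a coordinate map $\psi:\K\to\F_2$, and one of the vectors $\lambda$. Put $\beta_j=\psi(j^i)\langle\lambda,z(\alpha^{(j)})\rangle$ if $\alpha^{(j)}$ is a data cell, and $\beta_j=0$ otherwise. There are $O(N\log Q/\log^2N)$ such counters.

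\emph{Product counters.} Take one of the $Q^{2/3+o(1)}$ expressions~\eqref{eq:Phi}, a point $(\alpha,\rho)\in\Gamma\times\mathcal R'$, and coordinate maps $\psi_1,\dots,\psi_k:\mathbb L\to\F_2$. Absorb $j^i$ into the first factor of the $j$-th term of $\Phi_{\widetilde z}(\alpha,\rho)$. Apply $\psi_l$ to its $l$-th factor, and let $\beta_j$ be the product of the resulting $k$ bits. By multilinearity, the $Q^{o(1)}$ counters attached to an expression and a point determine $\Phi_{\widetilde z}(\alpha,\rho)$. There are $mQ^{-1/3+o(1)}=NQ^{-1/3+o(1)}$ product counters.

The advice contains the value of every counter at $z^\star$. Each value takes $O(\log Q)$ bits, so the total is $o(N)$.

With probability $1/3$, the test picks a uniform clause and pays $1$ if it is satisfied and $0$ otherwise. With probability $1/3$ for each family, it picks a uniform counter, with advised value $t$, and independent uniform $j,j'\in\K$. It then pays
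\[
1-(\beta_j-t/Q)(\beta_{j'}-t/Q)\in[0,2].
\]
When $j=j'$, the bits are queried only once. The average of this payoff over $j,j'$ is $1-(\sum_j\beta_j-t)^2/Q^2$. This proves (a).

\paragraph{Proof of (c).}
For $\tau\ne0$ and uniform $\alpha$, item (iv) gives
\[
\E B^{\mathbf 1\{\chi(\alpha)\in D\}+\mathbf 1\{\chi(\alpha+\tau)\in D\}}\le1+2\big((1+B\ell/q)^2-1\big)\le1+6B\ell/q .
\]
In a counter test, condition on $j,j'$ and on the side or the direction of the line. The queries are then made at the cells of at most $k$ independent pairs of this kind, with at most one query for each member of a pair. In a clause test, the law of the type is at most three times the uniform law on $\Gamma$, by (ii). In all cases $\E B^{n_D}-1\le3((1+6B\ell/q)^k-1)$, which is at most $\nu Q^{-11}$ by~\eqref{eq:scales}.

\paragraph{Proof of (b).}
Let $\val(z)\ge1-\delta$. Then $z$ violates at most $3\delta m$ clauses. In each family, at most a fraction $3Q^{-8}$ of the counters differ from their advised values.

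Let $g=\widetilde z-Z^\star$. It equals $z-z^\star$ on the data cells and vanishes elsewhere. Call a line \emph{good} if $g$ has degree less than $Q-\varrho$ on it. This is equivalent to $\sum_jj^ig(\alpha^{(j)})=0$ for all $0\le i<\varrho$. On a bad line, there are therefore $i$ and $\psi$ for which a quarter of the counters have the wrong parity. So the fraction of bad lines is at most $Q^{-7+o(1)}$.

We deduce that $g$ is close to a polynomial. Identify $\K^{n_0}$ with an extension field of $\K$. Let $\mathcal C$ be the Reed--Solomon code over this field with evaluation set $\K$ and degrees less than $Q-\varrho$. Consider an axis-parallel plane in which fractions $b_1$ of the rows and $b_2$ of the columns are bad. If $b_1\le\varrho/Q$, interpolation from $Q-\varrho$ good rows gives an element of $\mathcal C^{\otimes2}$ which agrees with $g$ on every good column. In all cases, the relative distance to $\mathcal C^{\otimes2}$ on this plane is at most $(b_1+b_2)Q/\varrho$.

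We now use the robustness of the hyperplane test~\cite{viderman}. For a linear code $\mathcal C$ of relative distance $\Delta$ and $h\ge3$, the relative distance of an array to $\mathcal C^{\otimes h}$ is at most $O_h(\Delta^{-h})$ times the average relative distance of its axis-parallel hyperplanes to $\mathcal C^{\otimes(h-1)}$. Apply this for $h=3,\dots,r$, with $\Delta\ge1/\log^2N$. We obtain a polynomial $Z$, of individual degrees less than $Q-\varrho$, which differs from $\widetilde z$ on at most a fraction $Q^{-7+o(1)}$ of the cells.

Fix an expression~\eqref{eq:Phi}. The product counters show that $\Phi_{\widetilde z}=\Phi_{Z^\star}$ outside a fraction $Q^{-7}$ of the points. The expression reads $kQ$ cells, each uniformly distributed, so $\Phi_Z=\Phi_{\widetilde z}$ outside a fraction $Q^{-6+o(1)}$. By~\eqref{eq:dist}, $\Phi_Z=\Phi_{Z^\star}$ identically.

Label each edge by the value of its clause at $Z$, or by zero if it has no clause. Every clause vanishes at $Z^\star$. Evaluating the identities $\Phi_Z=\Phi_{Z^\star}$ at the interpolation points, we see that the labels $(v_j)$ around every vertex satisfy $\sum_jj^iv_j=0$ for $0\le i<D_0$. A vertex with a nonzero label therefore has more than $D_0$ of them.

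We conclude by the distance argument for expander codes~\cite{ss}. Suppose that the set $\mathcal E$ of edges with nonzero labels is not empty. Let $u$ be the geometric mean of its numbers of endpoints on the two sides. The expander mixing lemma gives
\[
D_0u\le|\mathcal E|\le Qu^2/|\Gamma'|+D_0u/2 .
\]
Hence $|\mathcal E|\ge D_0^2|\Gamma'|/(2Q)\ge mQ^{-2/3}$. But a clause with a nonzero label is violated by $z$, or touches a cell where $Z\ne\widetilde z$. By (ii) there are at most $mQ^{-7+o(1)}$ such clauses, a contradiction.

Every clause thus has a factor which vanishes at $Z$. Replacing by zero those values of $Z$ that lie outside $\F_2$, we obtain a satisfying assignment. It differs from the assignment stored in $z$ on $o(N)$ variables. Since only $o(N)$ positions of a word store no variable, (b) follows. \qed

\subsection{Proof of Proposition~\ref{prop:system}}\label{app:system}

Condition on the event of Proposition~\ref{prop:tests}. Put $L=(q+\ell)T$, so that
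\[
L\log q=(1+o(1))\frac{N}{2(1-\gamma)},\qquad L=o(N),\qquad L=N^{1-o(1)} .
\]
Write each $u\in\F_q[X]$ of degree less than $L$ as $u=\sum_{t<T}X^{(q+\ell)t}u_t$, with blocks $u_t$ of degree less than $q+\ell$. Let $x^\star,y^\star$ be the polynomials whose blocks have degree less than $q$ and satisfy $(x_t^\star(i),y_t^\star(i))=z^\star_{i,t}$.

A \emph{slope} is one of the $s$ polynomials $c\in\F_2[X]$ of degree less than $\ell$. A \emph{candidate} is a pair $(c,u)$ with $\deg u<L$. Define
\[
S=\{(c,\,x^\star+cy^\star): c\text{ a slope}\}.
\]
The blocks of $x^\star+cy^\star$ are $x_t^\star+cy_t^\star$. Two elements of $S$ give $y^\star$ by a division, then $x^\star$, and hence the assignment. We first define atoms for all candidates, and then select the features among them.

\paragraph{Test atoms.}
A test atom is a test together with a proposed answer $(\xi,\upsilon)\in H^2$ to each of its queries. Its weight is the probability of the test times the payoff of these answers. It is incident with $(c,u)$ if, for each query $(i,\lambda)$,
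\begin{equation}\label{eq:inc}
\xi+c(i)\upsilon=\sum_t\lambda_tu_t(i).
\end{equation}
Call a test atom \emph{true} if its answers are those of $z^\star$. The true atoms have total weight $\val(z^\star)=1$ and are incident with all of $S$.

Let $w_1$ be the weight of the test atoms common to $(c,u)$ and $(c',u')$. Equation~\eqref{eq:inc} has at most $B$ solutions, so $w_1\le2B^{2k}$ in all cases.

Suppose that $c\ne c'$. The set $D=\{i:c(i)=c'(i)\}$ has fewer than $\ell$ elements. For $i\notin D$, let $(\xi_{i,t},\upsilon_{i,t})\in\F_q^2$ be the unique solution of
\[
\xi+c(i)\upsilon=u_t(i),\qquad\xi+c'(i)\upsilon=u'_t(i).
\]
For $i\in D$, set it to zero. Apply a fixed $\F_2$-linear projection $\F_q^2\to H^2$ to this array, and call the resulting word $z$.

A test with $n_D=0$ has at most one common atom, and by linearity its answers are those of $z$. Any other test has at most $B^{n_D}$ common atoms, with total payoff at most $2B^{n_D}\le4(B^{n_D}-1)$. Proposition~\ref{prop:tests}(c) gives
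\begin{equation}\label{eq:w1}
w_1\le\val(z)+4\nu Q^{-11}.
\end{equation}

Call a candidate \emph{suspicious} if, together with some candidate of a different slope, it produces a word with $\val(z)\ge1-\delta$. To specify a suspicious candidate, it is enough to choose its slope, the set $D$, the word, one of the $(q/B)^{2qT}$ arrays projecting onto the word, and one of at most $q^{2\ell}$ possibilities for each block. We have $(q/B)^{2qT}\le2^{1.5\gamma N}$ and $s2^qq^{2\ell T}=2^{o(N)}$. By Proposition~\ref{prop:tests}(b), there are at most $2^{2.5\gamma N+o(N)}$ suspicious candidates.

\paragraph{Prime atoms.}
These atoms, adapted from~\cite{km}, separate the candidates of equal slope. Let $b=\lceil\log N/(\gamma\log q)\rceil$ and $R=\lceil2L/b\rceil$. Draw a uniform monic polynomial $h$ of degree $bR$. There are at least $q^b/(2b)$ monic irreducible polynomials of degree $b$. Hence $h-y^\star$ is a product of $R$ distinct ones with probability at least
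\[
q^{-bR}\big(q^b/(2bR)\big)^R=(2bR)^{-R}\ge2^{-2\gamma N}.
\]
Condition on this event.

A prime atom is a monic irreducible $\pi$ of degree $b$ together with a residue $\xi$ modulo $\pi$. It has weight $1/R$, and it is incident with $(c,u)$ if $u-ch\equiv\xi\pmod\pi$. Call it \emph{true} if $\pi$ divides $h-y^\star$ and $\xi\equiv x^\star$. The true atoms again have total weight one and are incident with all of $S$.

The weight $w_2$ common to two distinct candidates is $1/R$ times the number of these $\pi$ which divide $u-u'-(c-c')h$. If $c=c'$, this polynomial is nonzero of degree less than $L$. If $c\ne c'$, its degree lies in $[bR,bR+\ell)$. Therefore
\begin{equation}\label{eq:w2}
w_2\le1/2\quad\text{if }c=c',\qquad\qquad w_2\le1+\ell/L\quad\text{if }c\ne c'.
\end{equation}

\paragraph{Selecting the features.}
We isolate $S$ by hashing, in the spirit of~\cite{vv}. Let $f=\lceil3\gamma N/\log q\rceil$. Draw a uniform monic $F$ of degree $f$, and uniform residues $x_0,y_0$ modulo $F$. The features are the candidates with
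\[
u\equiv x_0+cy_0\pmod F .
\]
They can be listed directly, and their number $d=sq^{L-f}$ lies between $2^{N/4}$ and $2^{N/2}$.

For every $F$, we have $x_0\equiv x^\star$ and $y_0\equiv y^\star$ with probability $q^{-2f}=2^{-6\gamma N-o(N)}$. Condition on this event. All elements of $S$ are then features. Another candidate is a feature only if $F$ divides the nonzero polynomial $u-x^\star-cy^\star$. This polynomial has at most $2^L$ monic divisors, so the probability is at most $2^Lq^{-f}\le2^{-3\gamma N+o(N)}$. By a union bound, with probability $1-o(1)$ no feature outside $S$ is suspicious. All the events we have required hold together with probability at least $2^{-9\gamma N}$.

\paragraph{The product system.}
Let
\[
t_1=\lceil(2/\delta)\ln(2/\nu)\rceil,\qquad t_2=\lceil t_1\log(2B^{2k})+\log(1/\nu)\rceil .
\]
Both are $Q^{10+o(1)}$. An atom of $\Omega$ is a tuple of $t_1$ test atoms and $t_2$ prime atoms. Its weight is the product of their weights, and it is incident with a feature if all its components are. The number of atoms and their total weight are at most $N^{O(t_2)}\le2^{Q^{11}}$, which also gives the running time. Let $\Omega^\star$ consist of the tuples of true atoms. It satisfies the first condition of Definition~\ref{def:planted}.

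Two distinct features have common weight $w_1^{t_1}w_2^{t_2}$, which we bound by~\eqref{eq:w1} and~\eqref{eq:w2}.
\begin{itemize}
\item If their slopes are equal, it is at most $(2B^{2k})^{t_1}2^{-t_2}\le\nu$.
\item If their slopes differ and one of them lies outside $S$, then $\val(z)<1-\delta$. The weight is at most $(1-\delta/2)^{t_1}(1+\ell/L)^{t_2}\le\nu$.
\item If both lie in $S$, it is at most $(1+4\nu Q^{-11})^{t_1}(1+\ell/L)^{t_2}\le1+\nu$.
\end{itemize}
The system is thus planted on $S$. \qed

\subsection{Proof of Proposition~\ref{prop:data}}\label{app:data}

\paragraph{The sampler.}
Consider the polynomial
\[
\phi(t)=\sum_{i=J}^{2J-1}\binom{2J-1}{i}t^i(1-t)^{2J-1-i}.
\]
It satisfies $\phi(t)+\phi(1-t)=1$, and
\begin{equation}\label{eq:flat}
|\phi(t)|\le4^J(2/J)^J(1+2/J)^J\le e^2(8/J)^J\qquad\text{for complex }|t|\le2/J .
\end{equation}
Draw independent Poisson counts for the atoms, with means equal to their weights. Let $K_a$ be the total count of the atoms incident with the feature $a$, and let $K$ be the total count of all atoms. The number $\Lambda_a=\E K_a$ is known. Expand $g_a(t)=\phi(\Lambda_a-t)=\sum_ig_{a,i}t^i$ and put
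\[
U_a=\sum_ig_{a,i}\,K_a(K_a-1)\cdots(K_a-i+1).
\]
If $W$ is the total weight, then $|U_a|\le4^J(1+W+K)^{2J}$. Let $K_0=8\cdot2^{Q^{11}}$ and $U'_a=U_a\mathbf 1\{K\le K_0\}$. Then $|U'_a|\le(4K_0)^{2J}\le\sqrt s$.

Given the counts, draw independent signs $V_a$ with means $U_a'/(2\sqrt s)$. This experiment can be simulated within total variation $4^{-J}$ in time $d2^{o(N)}$, without knowledge of $S$ or $\Omega^\star$. Let $\widetilde P$ be the simulated law.

\paragraph{The inliers.}
Let $\mathcal G$ be the event that the total count of $\Omega^\star$ is at most $J/4$. This count is Poisson with mean one, so $\Pr(\mathcal G^c)\le1/(J/4)!\le4^{-J}$. Let $P_0$ be the law of $V$ given $\mathcal G$, and let $\mu=\mathbf 1_S/(2\sqrt s)$. We claim that
\begin{equation}\label{eq:P0}
\Big|\E_{P_0}\prod_{a\in A}(V_a-\mu_a)\Big|\le\big(4^{-J}/\sqrt s\big)^{|A|}\qquad\text{for }1\le|A|\le p .
\end{equation}

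Fix values of the counts in $\Omega^\star$ compatible with $\mathcal G$. Write $\E'$ for the conditional expectation, and $n_a\le J/4$ for the contribution of these counts to $K_a$. For nonempty $C\subseteq A$, let $\omega_C$ be the weight of the atoms outside $\Omega^\star$ which are incident with all of $C$. Then
\[
\E'\prod_{a\in A}(1+t_a)^{K_a}=e^{\sum_a\omega_{\{a\}}t_a}\,\Psi(t),\qquad
\Psi(t)=\prod_{a\in A}(1+t_a)^{n_a}\exp\Big(\sum_{|C|\ge2}\omega_C\prod_{a\in C}t_a\Big).
\]
The derivatives of the left side at zero are the factorial moments of the $K_a$. For a polynomial $g$, Leibniz's rule gives $[g(\partial)(e^{\langle\omega,t\rangle}\Psi)](0)=[\Psi(\partial)g](\omega)$. With $\bar g_a=g_a-\mathbf 1_S(a)$, it follows that
\begin{equation}\label{eq:op}
\E'\prod_{a\in A}\big(U_a-\mathbf 1_S(a)\big)=\Big[\Psi(\partial)\prod_{a\in A}\bar g_a(t_a)\Big]_{t_a=\omega_{\{a\}}}.
\end{equation}

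The number $\Lambda_a-\omega_{\{a\}}$ is the weight of the atoms of $\Omega^\star$ incident with $a$. It equals $1$ if $a\in S$. Otherwise it is at most $\nu\le1/J$, because these atoms are common to $a$ and any feature of $S$. By~\eqref{eq:flat}, we have $|\bar g_a|\le e^2(8/J)^J$ on the disc of radius $1/J$ around $\omega_{\{a\}}$. Since $\deg\bar g_a<2J$, Cauchy's estimates give
\[
|\bar g_a^{(i)}(\omega_{\{a\}})|\le(2J^2)^i\,e^2(8/J)^J\qquad\text{for all }i\ge0 .
\]
The coefficients of $\Psi$ are nonnegative, and Definition~\ref{def:planted} gives $\omega_C\le\nu$ for $|C|\ge2$. Hence~\eqref{eq:op} is at most, in absolute value,
\[
\big(e^2(8/J)^J\big)^{|A|}\,\Psi(2J^2,\dots,2J^2)\le\big(e^2(8/J)^J(3J^2)^{J/4}\big)^{|A|}\exp\big(2^p\nu(2J^2)^p\big)\le4^{-J|A|}
\]
for large $N$.

It remains to account for the truncation. For $i>K_0$ we have $\Pr(K=i)\le(eW/i)^i\le2^{-i}$. Replacing $U$ by $U'$ therefore changes the expectation given $\mathcal G$ by at most
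\[
4\sum_{i>K_0}(5i)^{2Jp}\,2^{-i}\le4^{-Jp}.
\]
The signs are independent given the counts, so dividing by $(2\sqrt s)^{|A|}$ proves~\eqref{eq:P0}.

\paragraph{Making the target exactly sparse.}
Put $\beta=2^{-J}$. For $\|w\|_\infty\le8\beta/\sqrt s$, let $\Pi_w$ be the product law on $\{\pm1\}^d$ with mean $\mu+w$, and let
\[
P=(1-\beta)P_0+\beta\,\Pi_w .
\]
This is a mixture of product laws whose coordinate means lie in $[-1/2,1/2]$, so $\E_PVV^\top\succeq\frac34I$. Together with~\eqref{eq:P0}, this gives $P\in\cP_p(d,s,8\beta)$. Moreover $d_{\rm TV}(P,\widetilde P)\le3\beta$.

For mean estimation, take $w=-\frac{1-\beta}\beta(\E_{P_0}V-\mu)$. Then $\E_PV=\mu$.

For least squares, let $\theta=\mu/(\frac54-\frac1{4s})$. We must choose $w$ so that $R(P)=\E_P[V(1-\langle V,\theta\rangle)]$ vanishes. A direct computation gives $R(\Pi_0)=0$. For any law, writing $e_a=\E(V_a-\mu_a)$ and $e_{ab}=\E(V_a-\mu_a)(V_b-\mu_b)$, we therefore have
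\[
R_a=e_a-\sum_{b\ne a}\theta_b(\mu_ae_b+\mu_be_a+e_{ab}).
\]
Since $\|\theta\|_1\le\sqrt s/2$ and $\|\mu\|_\infty=1/(2\sqrt s)$, this yields
\[
\|R(P_0)\|_\infty\le2\beta^2/\sqrt s,\qquad\|w-R(\Pi_w)\|_\infty\le6\beta/\sqrt s .
\]
The continuous map $w\mapsto w-R(\Pi_w)-\frac{1-\beta}\beta R(P_0)$ thus sends the cube $\|w\|_\infty\le8\beta/\sqrt s$ into itself. It has a fixed point by Brouwer's theorem. There $R(P)=0$, so $\theta^\star=\theta$. In both tasks $c_0\ge2/5$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{The clean sample.}
Let $\bar V=V-\mu$, and let $A\in\mathcal T$ have rows $A_a$. We have $\sum_a\|A_a\|_1^2\le s$, and the entrywise norm satisfies $\|A\|_1\le\sqrt2s$. Also $\|A\mu\|_2\le1$ and $\|A\mu\|_1\le\sqrt s$. The identity $\bar V_a^2=1-\mu_a^2-2\mu_a\bar V_a$ gives $|\E\bar V_a^2\bar V_b\bar V_c|\le2/s$ for distinct indices. Expanding the squares, we get
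\begin{align*}
\E\langle A\mu,\bar V\rangle^2&=O\big(\|A\mu\|_2^2+\|A\mu\|_1^2/s\big)=O(1),\\
\E(\bar V^\top A\bar V)^2&=O\Big(\|A\|_F^2+\sum_a\|A_a\|_1^2/s+\|A\|_1^2/s^2\Big)=O(1).
\end{align*}
Hence $\E|V^\top AV|\le C_0-1$ for an absolute constant $C_0$.

The scores $|V^\top AV|$ are at most $\sqrt2s$, and $\mathcal T$ has a $1/4$-net of size $d^{O(s^2)}$ for $\|\cdot\|_1$. By Hoeffding's inequality, the clean sample $(V_i^0)$ satisfies, with probability at least $0.95$,
\begin{equation}\label{eq:clean}
\sup_{A\in\mathcal T}\frac1n\sum_i|V_i^{0\top}AV_i^0|\le C_0,\qquad
\Big\|\frac1n\sum_iV_i^0-\E V\Big\|_\infty\le\sqrt{\eta/s}.
\end{equation}
For a witness we have $\sum_iw_if_i>2C_0$, and the inliers contribute at most $C_0$ to this sum. Each update thus removes more weight from the outliers than from the inliers, so the inliers lose at most $\eta$ in total. Each update also sets one more weight to zero, so there are at most $n$ rounds.

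\paragraph{The search.}
Suppose that we have a list of pairs which contains all $\{a,b\}$ with $|M_{ab}|\ge\rho$. Scan it by decreasing $|M_{ab}|$. Select a pair unless this would give some index more than $s$ selected pairs, or bring their total above $s^2$. If the selected part of $M$ has Frobenius norm above $2C_0$, normalizing it gives a witness.

Otherwise the search stops. Consider then any set $S'$ of $s$ indices. A listed pair in $S'$ that was not selected was blocked either by $s$ pairs at one of its endpoints, or by $s^2$ pairs overall, all with entries at least as large. The squared Frobenius norm of the listed part of $M_{S'S'}$ is therefore at most $1+2+1=4$ times that of the selected part. So, for every $s$-sparse unit vector $v$,
\begin{equation}\label{eq:cert}
v^\top Mv\le1+4C_0+s\rho .
\end{equation}
For (a), we list all pairs and take $\rho=0$.

For (b), with $a$ the parameter of the theorem, put $\tau=2C_0/s$ and $\rho=s^a\tau$. We may assume $\rho\le1$, since otherwise the empty list will do. Split the indices into groups of size at most $g=\lceil d^{a/100}\rceil$, and let $t$ be the least even integer with $s^{at}>3g^2$. Then $\tau^{-t}\le s^t=O(s^2d^{1/50})$.

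Draw $t$ independent observations with probabilities $w_i$, using the zero vector for the missing mass. Their coordinatewise product $Z$ satisfies $\E Z_bZ_{b'}=M_{bb'}^t$. With probability $1-1/(100n)$, the average over $O(s^4d^{1/25}\log(nd))$ copies is within $\tau^t$ of this value for all pairs. Sum each copy over every group. One matrix product then estimates $\sum M_{bb'}^t$ over each pair of groups, within $g^2\tau^t$.

An $h\times h^{0.17}$ matrix can be multiplied by an $h^{0.17}\times h$ matrix in $h^{2+o(1)}$ operations~\cite{copper}. Splitting the inner dimension if necessary, our product takes time $(d/g)^{2+o(1)}\poly(n)$.

Flag a pair of distinct groups if its estimate exceeds $2g^2\tau^t$. A flagged pair contains an entry of magnitude above $\tau$. Since $t$ is even, every pair containing an entry of magnitude at least $\rho$ is flagged. Take a maximal matching of flagged pairs.
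\begin{itemize}
\item If it has at least $s^2$ edges, we extract $s^2$ entries of magnitude above $\tau$ on disjoint pairs of indices. They form a witness.
\item Otherwise, fewer than $2s^2$ groups meet all flagged pairs. We list all entries in their rows and all entries within single groups, $O(s^2gd)$ in total, and run the scan above.
\end{itemize}
This gives the running time in (b).

\paragraph{The error.}
Let $v$ be an $s$-sparse unit vector. The off-diagonal part of $vv^\top$ lies in $\mathcal T$, so~\eqref{eq:clean} gives $\frac1n\sum_i\langle v,V_i^0\rangle^2\le1+C_0$. At termination, the outliers have weight at most $\eta$, and the clean sample has lost weight at most $2\eta$. By the Cauchy--Schwarz inequality,
\[
\Big|\Big\langle v,\ \sum_iw_iV_i-\frac1n\sum_iV_i^0\Big\rangle\Big|\le\sqrt{\eta\,v^\top Mv}+\sqrt{2\eta(1+C_0)} .
\]
With~\eqref{eq:clean} and~\eqref{eq:cert}, this shows that $\sum_iw_iV_i-\mu$ is $O(\sqrt{\eta(1+s\rho)}+\kappa)$ in every $s$-sparse direction. Thresholding converts this into a Euclidean bound at the cost of a factor at most $6$~\cite[Proposition 2.1]{pensia}, and the projection does not increase the error. For mean estimation we are done, because $\|\theta^\star-\mu\|_2\le\sqrt2\kappa$.

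For least squares, let $\Sigma=\E VV^\top$. We have $\Sigma\theta^\star=\E V$ and $\theta^{\star\top}\Sigma\theta^\star\le1$, so $\|\theta^\star\|_2\le\sqrt2$. On the union of the supports of $\mu$ and $\theta^\star$, both $\Sigma-G(\mu)$ and $\E V-\mu$ have norm $O(\kappa)$. The matrix $G(\mu)\succeq\frac34I$ is block diagonal with respect to this set. Hence $\|\theta^\star-G(\mu)^{-1}\mu\|_2=O(\kappa)$. The map $\mu\mapsto G(\mu)^{-1}\mu$ is $O(1)$-Lipschitz on the ball of radius $1/2$, which completes the proof. \qed

\end{document}
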